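# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE EISENSTAT–WALKER FORCING TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenstat and Walker established local convergence rates for inexact Newton methods with two adaptive choices of the forcing terms. We give a short, self-contained proof of both results under the original hypotheses: $F$ is continuously differentiable near a zero $x_*$, $F'(x_*)$ is invertible, $F'$ is Lipschitz continuous at $x_*$, and the starting point is close enough to $x_*$. After an affine normalization, the proof follows a single number, the forcing term plus eight times the norm of the error. Once this number is below one, it cannot increase under the first choice, and under the second choice each value is at most the square of the preceding one.

**Key words.** inexact Newton methods, forcing terms, local convergence, order of convergence

**AMS(MOS) subject classifications.** 65H10, 65F10

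## 1. Introduction.

Let $x_*$ be a zero of $F:\mathbb R^n\to\mathbb R^n$, and let $\|\cdot\|$ stand for an arbitrary vector norm and its operator norm. Our standing assumptions are that $A\equiv F'(x_*)$ is invertible and that, on some ball $N_{\delta_*}(x_*)\equiv\{x:\|x-x_*\|<\delta_*\}$, the map $F$ is continuously differentiable and satisfies

$$\|F'(x)-A\|\le\lambda\|x-x_*\|. \tag{1.1}$$

The radius $\delta_*>0$ may be taken as small as desired. We study the following iteration of Dembo, Eisenstat, and Steihaug [1].

**Algorithm IN.** Start from $x_0$. For $k=0,1,\ldots$, select a *forcing term* $\eta_k\in[0,1)$, take any $s_k$ with

$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|, \tag{1.2}$$

and put $x_{k+1}=x_k+s_k$.

The iteration stops if it reaches a zero of $F$, so we assume throughout that $F(x_k)\ne0$.

Eisenstat and Walker [3] proposed two rules that compute $\eta_k$ from the preceding step, and their main results, Theorems 2.1 and 2.3 of [3], give the local convergence rates for these rules. (We use the numbering of the 1994 report.) The difficulty is one of feedback: the error decreases only if the forcing terms are controlled, and the forcing terms depend on the errors.

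The analysis in [3] starts from four lemmas, which bound the linearization error, the residual, the step, and the next residual. For each rule, an induction then keeps the iterates under control by means of two nested balls and a residual threshold. The second rule needs three further arguments, one for each rate claimed. Sheth and Moncorgé [6] extend this analysis to Hölder continuous derivatives and variable parameters, with the same structure. Ferreira and Gonçalves [4] obtain convergence radii and linear rates for inexact Newton-like methods by majorant functions.

Our aim is to simplify the proof, and two observations do this. First, in coordinates where $F'(x_*)=I$, the linear residual in (1.2) equals the next error up to second-order terms. One lemma therefore bounds the next error directly, with no estimate of $F'(x_k)^{-1}$ and no second ball. Second, a weighted sum of the forcing term and the error absorbs the feedback. Each induction becomes a one-line inequality, and for the second rule that inequality is already the statement of r-quadratic convergence.

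Several ingredients are borrowed. Measuring the error by $\|A(x-x_*)\|$ goes back to [1]. Affine normalization and one-step error bounds like the first inequality of (1.6) are standard; see [2, 5]. The bound on the first rule's forcing term by a multiple of the previous error comes from [3]. So does the recurrence (2.7), which is used there, in a slightly different form, for $\gamma<1$. We have not seen the weighted sum, or the inequalities (2.4) and (2.6) for it, in earlier work.

The rest of this section contains the normalization and the lemma. The two theorems are proved in §2. Variants and an example appear in §3, and §4 concludes. No outside result is used beyond elementary calculus and linear algebra.

**Preliminaries.** Put $c\equiv\max\{\lambda\|A^{-1}\|^2,\ \|A^{-1}\|/\delta_*\}$ and change variables by

$$y=cA(x-x_*),\qquad G(y)=cF(x).$$

If $\|y\|<1$, then $x\in N_{\delta_*}(x_*)$, and (1.1) gives

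$$\|G'(y)-I\|=\|(F'(x)-A)A^{-1}\|\le\lambda\|A^{-1}\|^2\|y\|/c\le\|y\|.$$

A step $s$ becomes $cAs$, so $F(x)$ and $F'(x)s$ are both multiplied by $c$. This leaves (1.2) and all the forcing terms below unchanged. Moreover, $\|y\|$ and $\|x-x_*\|$ agree to within constant factors, so orders of convergence are unchanged too. In all proofs we may therefore assume that

$$x_*=0,\qquad \|F'(x)-I\|\le\|x\|\quad\text{for }\|x\|<1, \tag{1.3}$$

and that the open unit ball lies in the prescribed neighborhood of $x_*$. Since $F(x)-x=\int_0^1(F'(tx)-I)x\,dt$, we then have

$$\|F(x)-x\|\le\tfrac12\|x\|^2\quad\text{for }\|x\|<1. \tag{1.4}$$

In these coordinates, write

$$e_k\equiv\|x_k\|,\qquad f_k\equiv\|F(x_k)\|,\qquad r_k\equiv F(x_k)+F'(x_k)s_k,$$

$$q_k\equiv\eta_k+4e_k,\qquad w_k\equiv\eta_k+8e_k=q_k+4e_k.$$

If $q_k<1$, then $\eta_k<1$ and $e_k<1/4$. In that case $F'(x_k)$ is invertible by (1.3), so a step satisfying (1.2) exists, and (1.4) gives

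$$\tfrac34e_k\le f_k\le\tfrac54e_k. \tag{1.5}$$

**LEMMA 1.1.** *Assume (1.3). If $q_k<1$, then every step satisfying (1.2) yields*

$$e_{k+1}\le q_ke_k,\qquad \|F(x_{k+1})-r_k\|\le4e_kf_k,\qquad f_{k+1}\le q_kf_k. \tag{1.6}$$

*Proof.* Applying (1.3) and (1.4) to the identity

$$r_k-x_{k+1}=[F(x_k)-x_k]+[F'(x_k)-I](x_{k+1}-x_k)$$

gives

$$\|r_k-x_{k+1}\|\le\tfrac32e_k^2+e_ke_{k+1}. \tag{1.7}$$

By (1.2) and (1.4), $\|r_k\|\le\eta_ke_k+\frac12e_k^2$. Hence

$$e_{k+1}\le(\eta_k+2e_k)e_k+e_ke_{k+1}.$$

Since $\eta_k+2e_k\le1-e_k$, this forces $e_{k+1}\le e_k$. Substituting that on the right gives $e_{k+1}\le q_ke_k$.

Now (1.4) applies at $x_{k+1}$, and with (1.7) and (1.5) it gives

$$\|F(x_{k+1})-r_k\|\le\tfrac12e_k^2+\tfrac52e_k^2\le4e_kf_k.$$

Adding $\|r_k\|\le\eta_kf_k$ gives the last inequality of (1.6). □

## 2. The two choices.

We call the iteration *well defined* if, whichever steps satisfying (1.2) are taken, every $\eta_k$ lies in $[0,1)$ and every $F'(x_k)$ is invertible. In both theorems, "close enough" can be taken to mean $w_0<1$. In the original variables this reads

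$$8c\,\|A(x_0-x_*)\|<1-\eta_0.$$

*Choice 1.* The value $\eta_0\in[0,1)$ is arbitrary, and for $k\ge0$,

$$\eta_{k+1}=\frac{\|F(x_{k+1})-F(x_k)-F'(x_k)s_k\|}{\|F(x_k)\|} \tag{2.1}$$

or

$$\eta_{k+1}=\frac{\bigl|\,\|F(x_{k+1})\|-\|F(x_k)+F'(x_k)s_k\|\,\bigr|}{\|F(x_k)\|}. \tag{2.2}$$

**THEOREM 2.1** (Eisenstat and Walker [3, Theorem 2.1]). *Let the standing assumptions hold, and let $x_0$ be close enough to $x_*$. Then Algorithm IN with Choice 1 is well defined, its iterates stay in $N_{\delta_*}(x_*)$ and tend to $x_*$, and there is a constant $\beta$ such that*

$$\|x_{k+1}-x_*\|\le\beta\|x_k-x_*\|\,\|x_{k-1}-x_*\|\quad\text{for all }k\ge1. \tag{2.3}$$

*Proof.* If $w_k<1$, then Lemma 1.1 gives $\eta_{k+1}\le4e_k$ for (2.1), and so also for (2.2) by the triangle inequality. Since $8e_k<1$,

$$w_{k+1}\le4e_k+8e_kq_k\le4e_k+q_k=w_k. \tag{2.4}$$

By induction, $q_k\le w_k\le w_0<1$ for all $k$. Thus the iteration is well defined, it stays in the unit ball, and $e_k\le w_0^ke_0\to0$. Finally, for $k\ge1$,

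$$e_{k+1}\le(\eta_k+4e_k)e_k\le(4e_{k-1}+4e_k)e_k\le8e_{k-1}e_k.\qquad\square$$

*Remark.* The q-superlinear and two-step q-quadratic rates can be read from (2.3). For the r-order, let $\varphi=(1+\sqrt5)/2$ and $v_k=8e_k$. Then $v_0\le w_0$, $v_1\le w_0^2$, and $v_{k+1}\le v_kv_{k-1}$. Since $\varphi^2=\varphi+1$, induction gives $v_k\le w_0^{\varphi^k}$.

*Choice 2.* The values $\gamma\in[0,1]$ and $\eta_0\in[0,1)$ are arbitrary, and for $k\ge0$,

$$\eta_{k+1}=\gamma\left(\frac{\|F(x_{k+1})\|}{\|F(x_k)\|}\right)^2. \tag{2.5}$$

**THEOREM 2.2** (Eisenstat and Walker [3, Theorem 2.3]). *Let the standing assumptions hold, and let $x_0$ be close enough to $x_*$. Then Algorithm IN with Choice 2 is well defined, and its iterates stay in $N_{\delta_*}(x_*)$ and tend to $x_*$ r-quadratically. The convergence is q-quadratic when $\gamma<1$, and it has q-order $p$ for each $p\in[1,2)$ when $\gamma=1$.*

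*Proof.* If $w_k<1$, then Lemma 1.1 gives $\eta_{k+1}\le q_k^2$, and so

$$w_{k+1}\le q_k^2+8e_kq_k\le(q_k+4e_k)^2=w_k^2. \tag{2.6}$$

By induction, $8e_k\le w_k\le w_0^{2^k}<1$ for all $k$. Thus the iteration is well defined, stays in the unit ball, and converges r-quadratically.

For the q-orders, put $\rho_k\equiv q_k/f_k$. By (2.5), (1.6), and (1.5),

$$\rho_{k+1}=\gamma\frac{f_{k+1}}{f_k^2}+\frac{4e_{k+1}}{f_{k+1}}\le\gamma\rho_k+6,\qquad e_{k+1}\le\rho_kf_ke_k\le\tfrac54\rho_ke_k^2. \tag{2.7}$$

If $\gamma<1$, then $\rho_k\le\rho_0+6/(1-\gamma)$, so the convergence is q-quadratic. If $\gamma=1$, then $\rho_k\le\rho_0+6k$, and for $1\le p<2$,

$$e_{k+1}/e_k^p\le\tfrac54(\rho_0+6k)\,w_0^{(2-p)2^k}\to0.\qquad\square$$

## 3. Variants and an example.

Nothing in this section is needed for §2. We keep the standing assumptions and the normalization (1.3).

### 3.1. Other squared forcing terms.

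The first paragraph of the proof of Theorem 2.2 uses only the bound $\eta_{k+1}\le q_k^2$. It therefore proves r-quadratic convergence, whenever $w_0<1$, for two other rules considered in [3].

One is the safeguard value $\eta_{k+1}=\eta_k^2$, for which the bound holds because $\eta_k\le q_k$. This recovers [3, Lemma 2.4].

The other is Choice $1^2$, the square of (2.1) or (2.2), for which $\eta_{k+1}\le(4e_k)^2\le q_k^2$. Here (1.6) also gives

$$e_{k+1}\le(16e_{k-1}^2+4e_k)e_k\le20\max\{e_{k-1}^2,e_k\}\,e_k,\qquad k\ge1.$$

This is Theorem 2.2 of [3], which the report states without proof.

### 3.2. Other exponents.

The journal version of [3] allows any exponent $\alpha\in(1,2]$ in place of $2$ in (2.5). To cover this case, let $K=4\alpha/(\alpha-1)$, so that $K=\alpha(K-4)$. Redefine $w_k\equiv\eta_k+Ke_k$, and suppose that $w_0<1$. If $w_k<1$, then $q_k\le q_k^{\alpha-1}$, and convexity of $t\mapsto t^\alpha$ gives

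$$w_{k+1}\le q_k^\alpha+Ke_kq_k\le q_k^\alpha+\alpha q_k^{\alpha-1}(K-4)e_k\le\bigl(q_k+(K-4)e_k\bigr)^\alpha=w_k^\alpha.$$

So the iteration is well defined and converges with r-order $\alpha$. Now redefine $\rho_k\equiv q_k/f_k^{\alpha-1}$. Since $f_k\le1$, the computation in (2.7) gives $\rho_{k+1}\le\gamma\rho_k+6$ and $e_{k+1}\le\frac54\rho_ke_k^\alpha$. As before, this yields q-order $\alpha$ when $\gamma<1$, and every q-order $p\in[1,\alpha)$ when $\gamma=1$.

### 3.3. An example with $\gamma=1$.

For Choice 2 with $\gamma=1$, (2.7) gives $e_{k+1}=O(k\,e_k^2)$. The factor $k$ cannot be improved in general.

Take $n=1$, $F(x)=x+x^2/2$, and a small $x_0>0$, and use the steps $s_k=-(1-\eta_k)F(x_k)/(1+x_k)$, which satisfy (1.2) with equality. Then $F(x_{k+1})=\eta_kF(x_k)+s_k^2/2>0$. Theorem 2.2 and (2.6) show that $x_k\to0$ and $\eta_k\to0$. For $k\ge1$ we therefore have

$$\frac{f_{k+1}}{f_k^2}=\frac{f_k}{f_{k-1}^2}+\frac{(1-\eta_k)^2}{2(1+x_k)^2}=\frac{f_k}{f_{k-1}^2}+\frac12+o(1).$$

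Since $f_k/e_k\to1$, it follows that $e_{k+1}/e_k^2\sim k/2$. In particular, the convergence is not q-quadratic.

## 4. Conclusions.

Under their original hypotheses, the local convergence theorems of Eisenstat and Walker follow from Lemma 1.1 and from the inequalities $w_{k+1}\le w_k$ for Choice 1 and $w_{k+1}\le w_k^2$ for Choice 2. One linear recurrence then supplies all the q-orders for Choice 2. The same argument gives an explicit sufficient condition on the starting point, namely $w_0<1$, which serves for both choices.
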